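# On sufficient dimension reduction beyond the root-$n$ rate via principal asymmetric least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal asymmetric least squares (PALS) at fixed expectile levels is unbiased for the central space under a linearity condition, and asymptotically normal at the rate $n^{-1/2}$. We improve this rate by a power of $n$ when the response has a sharp conditional endpoint. Suppose the endpoint is an $s$-smooth function of $d$ indices, and the probability of falling within $z$ of it has order $z^\gamma$ with $\gamma<2$. An iterated PALS estimator with data-driven levels then attains the rate $r_n=n^{-(2s+d)/(2s\gamma+2d)}$ up to logarithms. One further step is asymptotically normal, with error within an arbitrarily slowly growing factor of $r_n$. For $1\le\gamma<2$ we prove that $r_n$ is the exact minimax rate. When $2s\gamma>d^2$, linearity can be weakened to Lipschitz continuity. Without an endpoint, the procedure still gives a valid confidence ball, and a fallback rule makes it asymptotically no worse than ordinary PALS.

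*Keywords:* boundary regression; expectile regression; heteroscedasticity; minimax rate.

## 1. Introduction

Let $Y$ be a real response and $X\in\mathbb R^p$ a predictor. Sufficient dimension reduction (Li, 1991; Cook, 1998) looks for a $p\times d$ matrix $B$ with
$$Y\perp\!\!\!\perp X\mid B^\top X.\tag{1}$$
The smallest column space of such a matrix is the central space $\mathcal S_{Y|X}$.

Principal machines estimate this space by convex optimization. Examples are the principal support vector machine (Li, Artemiou and Li, 2011) and principal quantile regression (Wang, Shin and Wu, 2018); Shin, Shin and Artemiou (2024) give an overview. The PALS method of Soale and Dong (2020) minimizes
$$\beta^\top\mathrm{Var}(X)\beta+\lambda E\,\rho_\tau\{Y-\alpha-\beta^\top(X-EX)\},\tag{2}$$
where $\rho_\tau$ is the expectile loss of Newey and Powell (1987). Their Theorem 1 states that the minimizing slope $\beta_\tau$ lies in $\mathcal S_{Y|X}$ if $E(X\mid B^\top X)$ is linear. Their Theorem 3 gives root-$n$ asymptotic normality for the sample version of $\Lambda=\sum_k\beta_{\tau_k}\beta_{\tau_k}^\top$ at finitely many fixed levels. They leave the best choice of levels open.

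The asymptotic variance of central space estimators has been optimized by Shao, Cook and Weisberg (2010), Ma and Zhu (2013), and Ma, Jiang and Henmi (2020). That theory concerns regular models, where the root-$n$ rate cannot be improved. It excludes uniform, exponential and truncated errors.

We show that for such errors the PALS level should tend to one, and that the limit theorem then holds at a polynomially faster rate. We also select the level from the data, relax the linearity condition, and prove a matching lower bound. To our knowledge, this minimax rate for the central space is new.

Several ingredients come from earlier work.

- Fast rates for *linear* regression with nonregular errors appear in Smith (1994) and Chernozhukov (2005). Daouia, Padoan and Stupfler (2024) study extreme expectiles of short-tailed laws.
- Our preliminary endpoint fit follows Korostelev and Tsybakov (1993), Hall and Van Keilegom (2009), and Jirak, Meister and Reiß (2014).
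- For $d=\gamma=1$, our exponent equals the one found by Reiß and Selk (2017) for a different target, a linear functional of a univariate boundary.
- Centering the predictor given the index is as in Ma and Zhu (2012). Alternating between index and link is as in Hristache et al. (2001) and Xia et al. (2002).

Section 2 introduces the population objective. Section 3 gives the estimator and its limit theory, and Section 4 proves optimality. Examples and closing remarks occupy Sections 5 and 6. Proofs are collected in the appendices.

## 2. Population level development

The dimensions $d<p$ are fixed and known, and $\|\cdot\|$ is the Euclidean or Frobenius norm. As in Ma and Zhu (2013), order the coordinates so that $\mathcal S_{Y|X}$ is spanned by $B_{A_0}$, where $B_A=(I_d,A^\top)^\top$ and $A\in\mathbb R^{(p-d)\times d}$. Near $A_0$, the error $\|A-A_0\|$ is equivalent to the distance between the two projection matrices.

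Write $X_{(1)}$ for the first $d$ coordinates of $X$ and $X_{(2)}$ for the rest. Put
$$U=B_{A_0}^\top X,\qquad \mu(u)=E(X_{(2)}\mid U=u),\qquad V=X_{(2)}-\mu(U).$$
By (1), $E(V\mid U,Y)=0$.

Let $w_\tau(r)=\tau$ for $r>0$ and $w_\tau(r)=1-\tau$ otherwise. Set $\psi_\tau(r)=w_\tau(r)r$ and $\rho_\tau(r)=w_\tau(r)r^2$. We take $1/2\le\tau<1$, so $w_\tau$ is nondecreasing. Fix concentric closed cubes $Q_0\subsetneq Q_1\subsetneq Q_2$ in $\mathbb R^d$, and a nonzero Lipschitz weight $\omega:\mathbb R^d\to[0,1]$ that vanishes outside $Q_0$.

For a continuously differentiable $\varphi$, we apply PALS to the response $Y-\varphi(U)$ and the predictor $\xi=\nabla\varphi(U)\otimes V$:
$$L_\tau(\alpha,\theta)=\theta^\top\Sigma_\xi\theta+\lambda E\big[\omega(U)\rho_\tau\{Y-\varphi(U)-\alpha-\theta^\top\xi\}\big],\tag{3}$$
where $\Sigma_\xi=E\{\omega(U)\xi\xi^\top\}$. The slope $\theta$ plays the role of a correction to $\mathrm{Vec}(A_0)$.

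**Theorem 1.** *Suppose $E\|X\|^2$ and $E\{\omega(U)Y^2\}$ are finite and $\Sigma_\xi$ is nonsingular. For every $\tau$ and $\lambda>0$, each minimizer of (3) has $\theta=0$.*

Thus an error in $\varphi$ causes no bias at any level. We use the following conditions, with a constant $C_0$.

**(C1)** $\|A_0\|\le C_0$, $Ee^{\|X\|/C_0}\le C_0$ and $\mathrm{Var}(X)\succeq I/C_0$. On $Q_2$, $U$ has a density with values in $[1/C_0,C_0]$.

**(C2)** Either (a) $\mu$ is affine, or (b) $\mu$ is $C_0$-Lipschitz on $Q_2$.

**(C3)** There are $s>1$, $\gamma\in(0,2)$ and a function $m$ with Hölder-$s$ norm at most $C_0$ on $Q_2$ such that the following holds. Given $U=u\in Q_2$, the variable $Z=m(U)-Y$ is nonnegative, has second moment at most $C_0$, and satisfies
$$\left|\frac{P(Z\le z\mid U=u)}{g(u)z^\gamma}-1\right|\le e(z),\qquad 0<z\le 1.\tag{4}$$
Here $1/C_0\le g\le C_0$, and $e(z)\to0$ as $z\downarrow0$. Moreover $H_1\succeq I/C_0$, where
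$$\xi_0=\nabla m(U)\otimes V,\qquad H_j=E\{\omega(U)^jg(U)\xi_0\xi_0^\top\}.$$
Under (C2)(b) we also require $2s\gamma>d^2$.

Condition (C2)(a) is the usual linearity condition. Condition (C3) asks for no smoothness of $g$, or of the conditional law away from its endpoint $m$. A density that jumps at the endpoint gives $\gamma=1$. Lower endpoints are handled by replacing $Y$ with $-Y$.

Define
$$h_n=n^{-1/(s\gamma+d)},\qquad \delta_n=h_n^s,\qquad r_n=\delta_nh_n^{d/2}=n^{-(2s+d)/(2s\gamma+2d)}.\tag{5}$$
Then $n\delta_n^\gamma=h_n^{-d}$, and $\gamma<2$ makes $r_n$ polynomially smaller than $n^{-1/2}$. To a level $\tau$ we attach the depth
$$t=t(\tau)=\left[\frac{(1-\tau)(\gamma+1)E\{\omega(U)Z\}}{E\{\omega(U)g(U)\}}\right]^{1/(\gamma+1)}\asymp(1-\tau)^{1/(\gamma+1)}.\tag{6}$$

Informally, a fit at a level near one is driven by about $nt^\gamma$ observations within depth $t$ of the endpoint. Its slope therefore has error $t(nt^\gamma)^{-1/2}$. The depth must exceed the error $\delta_n$ of estimating $m$, and $t=\delta_n$ gives $r_n$.

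## 3. Sample level estimation

### 3.1. One PALS step

Let $(X_i,Y_i)$, $i\le n$, be an i.i.d. sample and put $\ell=(\log n)^2$. A step starts from an estimate $\tilde A$ and a proposed bound $\epsilon$ on its error. It uses two fresh blocks of $N$ observations each, where $n/\ell\le N\le n$. Its tuning parameters are a bandwidth $h\le1$, a degree $k$ and a level $\tau$. Write $\tilde U_i=B_{\tilde A}^\top X_i$.

**1. Centering.** Regress $X_{(2)}$ on $\tilde U$ in the first block, and call the fit $\hat\mu$. Under (C2)(a), use affine least squares and set $b=\epsilon+n^{-1/2}$. Under (C2)(b), use the Nadaraya–Watson estimator with kernel $K(u)=(1-\|u\|)_+$ and bandwidth $b=\epsilon^{1/2}+n^{-1/(d+2)}$. Put $\eta=b+\epsilon/h$.

**2. Endpoint.** Consider the cubes $D_j=hj+[-h,h]^d$, $j\in\mathbb Z^d$, that meet $Q_1$. Among polynomials of degree at most $k$, let $\hat P_j$ minimize $\int_{D_j}P$ subject to $P(\tilde U_i)\ge Y_i$ for all $\tilde U_i\in D_j$ in the first block. Take $\hat P_j=0$ if no minimizer exists. Set
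$$\hat m(u)=\sum_j\chi(u/h-j)\hat P_j(u),$$
where $\chi\ge0$ is smooth, is supported in $[-1,1]^d$, and has integer translates summing to one. Call $\hat m$ *admissible* if $\|\nabla\hat m\|\le\ell$ and $\|\nabla^2\hat m\|\le1/h$ on $Q_1$.

**3. PALS.** Let $E_N$ denote the average over the second block. For observations with $\tilde U_i\in Q_1$, put
$$\omega_i=\omega(\tilde U_i),\quad R_i=Y_i-\hat m(\tilde U_i),\quad \tilde V_i=X_{i(2)}-\hat\mu(\tilde U_i),\quad \xi_i=\nabla\hat m(\tilde U_i)\otimes\tilde V_i.$$
Other observations contribute zero to all averages. With $\lambda=n/(1-\tau)$ and $\hat\Sigma_\xi=E_N(\omega\xi\xi^\top)$, let $(\hat\alpha,\hat\theta)$ minimize
$$\theta^\top\hat\Sigma_\xi\theta+\lambda E_N\{\omega\rho_\tau(R-\alpha-\theta^\top\xi)\}.\tag{7}$$
The update is $\mathrm{Vec}(A^+)=\mathrm{Vec}(\tilde A)+\hat\theta$.

**4. Error bound.** Put $\hat r_i=R_i-\hat\alpha-\hat\theta^\top\xi_i$, $v=\ell^3(\epsilon+\|\hat\theta\|)$ and $q_i=|\psi_\tau(\hat r_i)|+v\,w_\tau(\hat r_i+v)$. Define
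$$\epsilon^+=\frac{\ell^5\{(E_Nq^2/N)^{1/2}+\eta E_Nq\}}{\sigma_{\min}\big[E_N\{\omega\,w_\tau(\hat r-v)\xi\xi^\top\}\big]},\tag{8}$$
where $\sigma_{\min}$ is the smallest eigenvalue. Set $\epsilon^+=\infty$ if the denominator vanishes or $\hat m$ is not admissible.

### 3.2. Choosing the level

The iteration needs a rough starting value.

**(C4)** For a known $a>0$, an estimator computed from half of the sample has error at most $n^{-a}$ with probability tending to one.

**Lemma 1.** *Assume (C1). Then (C4) holds in each of the following cases.*

*(i) Condition (C2)(a) holds, $EY^4<\infty$ and $\Lambda$ has rank $d$. Ordinary PALS works with any $a<1/2$.*

*(ii) Condition (C3) holds, and $X$ has density at least $1/C_0$ on a known cube $Q_X$ with $B_{A_0}^\top Q_X\subset Q_2$. Moreover, the integral of $(\nabla m\nabla m^\top)(B_{A_0}^\top x)$ over the concentric half-size cube is at least $I/C_0$. Any $a<(s_0-1)/(2s_0+p)$ works, where $s_0\in(1,\min(s,2)]$ is known.*

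Start from this estimator with $\epsilon=n^{-a}$. Divide the other half of the sample into $2\lceil\log n\rceil$ equal blocks, and perform one round with each pair of blocks. In a round, compute $(A^+,\epsilon^+)$ for all $k\le\ell$ and all $h,\,1-\tau\in\{2^{-j}:1\le j\le\ell\}$. Adopt the pair with the smallest $\epsilon^+$ if this is below $\epsilon$, and otherwise keep the current pair. Denote the final pair by $(\hat A,\hat\epsilon)$. The rounds use neither $s$ nor $\gamma$.

**Theorem 2.** *Assume (C1), (C2) and (C4).*

*(i) Whatever the law of $Y$ given $U$, $P(\|\hat A-A_0\|\le\hat\epsilon)\to1$.*

*(ii) If (C3) also holds, then $P(\hat\epsilon\le r_n\log^Cn)\to1$ for some constant $C$.*

Part (i) lets us use the method without knowing whether an endpoint exists. Let $\hat A_{\rm P}$ be the ordinary PALS estimator from the full sample. Put $\check A=\hat A$ if $\hat\epsilon\le n^{-1/2}/\ell$, and $\check A=\hat A_{\rm P}$ otherwise.

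**Corollary 1.** *Under the hypotheses of Lemma 1(i),*
$$\sqrt n\,\|\check A-A_0\|\le\sqrt n\,\|\hat A_{\rm P}-A_0\|+o_P(1).$$
*If (C3) also holds, then $\|\check A-A_0\|=O_P(r_n\log^Cn)$.*

### 3.3. Asymptotic normality

Choose any $\kappa_n\to\infty$ with $\kappa_n\le\log n$. Split the sample into thirds and compute $(\hat A,\hat\epsilon)$ from the first. Using the other two as blocks, perform one further step with
$$h=h_n,\qquad k=\lceil s\rceil-1,\qquad 1-\tau_n=(\kappa_n\delta_n)^{\gamma+1}.$$
Let $\bar A$ be the average of the results over the three cyclic orders of the thirds.

**Theorem 3.** *Assume (C1)–(C4) and put $t_n=t(\tau_n)$. Then*
$$\big(nt_n^{\gamma-2}\big)^{1/2}\,\mathrm{Vec}(\bar A-A_0)\xrightarrow{D}N\Big(0,\ \frac{2}{(\gamma+1)(\gamma+2)}H_1^{-1}H_2H_1^{-1}\Big),$$
*and $(nt_n^{\gamma-2})^{-1/2}\asymp\kappa_n^{1-\gamma/2}r_n$.*

## 4. Minimax optimality

Fix $s,\gamma,C_0,e,\omega$, the cubes, and one version of (C2). Let $\mathcal P$ consist of the laws satisfying (C1)–(C3) and the hypotheses of Lemma 1(ii). To make the class rich enough, suppose that $C_0$ is large, that $e(z)\ge z^\gamma$, and that the first $d$ coordinates map $Q_X$ into $Q_1$. Under (C2)(b) we continue to assume $2s\gamma>d^2$. Define
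$$\mathcal R_n(M)=\inf_{A_n}\sup_{P\in\mathcal P}P\{\|A_n-A_0(P)\|\ge Mr_n\},$$
where the infimum is over all estimators.

**Theorem 4.** *For every $M_n\to\infty$, $\mathcal R_n(M_n)\to0$. If $1\le\gamma<2$, then $\liminf_n\mathcal R_n(c)\ge1/4$ for some $c>0$. The lower bound holds even if $X$ has a known spherical law and $Z$ is independent of $X$ with a known law.*

Hence the minimax rate is exactly $r_n$ for $1\le\gamma<2$. It is smaller by the factor $h_n^{d/2}$ than the error $\delta_n$ of the endpoint fit.

## 5. Examples

Consider the three linear-reduction models of Soale and Dong (2020), with normal predictors but with $\varepsilon$ uniform on $[-1,1]$:
$$\begin{aligned}
Y&=X_1/\{0.5+(X_2+1.5)^2\}+\varepsilon,\\
Y&=3\sin\{(X_1+X_2)/4\}+3\sin\{(X_3+X_4)/4\}+\varepsilon,\\
Y&=X_1+0.5e^{0.15X_2}\varepsilon.
\end{aligned}$$
In each, $d=2$, $\gamma=1$ and $m$ is infinitely differentiable. The two partial derivatives of $m$ are linearly independent on every open set, and $V$ is independent of $U$. So (C3) and Lemma 1(ii) apply for every $s$, with $r_n=n^{-(s+1)/(s+2)}$. Theorem 2 gives error $O_P(n^{-1+c})$ for every $c>0$. This covers the second direction of the third model, which enters only through the variance.

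For single-index models with $\gamma\ge1$, the inequality $2s\gamma>d^2$ is automatic. A Lipschitz conditional mean is then always enough.

## 6. Conclusion

For regressions with a sharp endpoint, letting the level tend to one turns the root-$n$ limit theorem for PALS into one at essentially the minimax rate. The gain requires (C3); with normal errors we claim only Theorem 2(i) and the first part of Corollary 1. We have not proved optimality for $\gamma<1$, and the level in Theorem 3 depends on $s$ and $\gamma$. The logarithmic factors in (8) were chosen for the proofs, and finite-sample performance has not been studied.

## Appendix A

Throughout, $n$ is large. The constants $c,C>0$ depend only on the fixed quantities in the conditions and the procedure, so all bounds are uniform over $\mathcal P$. The Jensen and Cauchy–Schwarz inequalities give $Ee^{\|V\|/(2C_0)}\le C_0$. Hence, with probability $1-O(1/n)$, all $\|X_i\|$ and $\|V_i\|$ are at most $\ell$. Pathwise bounds are made on this event, but expectations are not conditioned on it.

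**Proof of Theorem 1.** We use the convexity argument of Soale and Dong. Since $E(\xi\mid U,Y)=0$, Jensen's inequality gives $L_\tau(\alpha,\theta)\ge L_\tau(\alpha,0)+\theta^\top\Sigma_\xi\theta$. $\square$

**Lemma 2.** *Consider at most $n^C$ vectors $x\in\mathbb R^N$ that are functions of earlier blocks and of the $(U_i,Y_i)$ in the current block. With probability $1-O(1/n)$, all of them satisfy $\|\sum_ix_iV_i\|\le\ell^2\|x\|$.*

**Proof.** Condition on these variables. The $V_i$ are then independent and centered. By Markov's inequality, outside an event of probability $O(1/n)$, we have $E(e^{\|V_i\|/(2C_0)}\mid U_i)\le n^2$ for all $i$. In that case $V_i\mathbb I(\|V_i\|\le\ell)$ has conditional mean of norm at most $1/n$. Hoeffding's inequality for these truncated variables bounds the failure probability for one vector by $Ce^{-c\ell^2}$. Take a union bound. $\square$

**Lemma 3.** *Assume (C1), (C2) and $\|\tilde A-A_0\|\le\epsilon\le n^{-a}$. With probability $1-O(1/\ell)$, $\sup_{Q_1}\|\hat\mu-\mu\|\le\ell^3b$.*

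**Proof.** In case (a), the fitted coefficients are a smooth function of $\tilde A$ and the sample mean and covariance of $X$. At the population values they give $\mu$. By Chebyshev's inequality, these sample moments have error at most $\ell n^{-1/2}$ with probability $1-O(1/\ell)$. This proves (a).

In case (b), apply Chernoff's inequality on a grid of mesh proportional to $b$. With probability $1-O(1/n)$, the balls of radii $b/4$ and $2b$ about every $u\in Q_1$ each contain between $cNb^d$ and $CNb^d$ of the $U_i$.

Put $K_i=K\{(\tilde U_i-u)/b\}$ and $K_i^0=K\{(U_i-u)/b\}$. Since $\|\tilde U_i-U_i\|\le\epsilon\ell\le b^2\ell$, we have $\sum K_i\ge cNb^d$ and $|K_i-K_i^0|\le b\ell\,\mathbb I(\|U_i-u\|\le2b)$. Now
$$\{\hat\mu(u)-\mu(u)\}\sum K_i=\sum K_i\{\mu(U_i)-\mu(u)\}+\sum(K_i-K_i^0)V_i+\sum K_i^0V_i.$$
The first two sums have norm at most $C\ell^2Nb^{d+1}$. By Lemma 2, the third has norm at most $C\ell^2(Nb^d)^{1/2}$ on a grid of mesh $n^{-2}$, and hence on $Q_1$ by Lipschitz continuity. Finally, $(Nb^d)^{-1/2}\le\ell^{1/2}b$. $\square$

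**Proof of Theorem 2(i).** Consider one round and condition on everything before its second block. Suppose that $\|\tilde A-A_0\|\le\epsilon$, that the bound of Lemma 3 holds, and that $\hat m$ is admissible. Put $\Delta=\tilde A-A_0$ and $\theta_0=-\mathrm{Vec}(\Delta)$, so that $\mathrm{Vec}(A^+-A_0)=\hat\theta-\theta_0$. Define
$$U^*=U+\Delta^\top\mu(U)\mathbb I(U\in Q_2),\quad \omega^*=\omega(U^*),\quad R^*=Y-\hat m(U^*),\quad \xi^*=\nabla\hat m(U^*)\otimes V.$$
Here $U^*$ is a function of $U$ alone, and $\|U^*-U\|\le C\epsilon$. If $\tilde U_i\in Q_1$, then $U_i\in Q_2$ and
$$\tilde U_i=U_i^*+\Delta^\top V_i,\qquad\|\tilde V_i-V_i\|\le2\ell^3b,\qquad\|\xi_i\|\le2\ell^2.\tag{9}$$

Call $i$ *active* if $\tilde U_i\in Q_0$ or $U_i^*\in Q_0$. For such $i$, the points $U_i,U_i^*,\tilde U_i$ lie in a fixed cube $Q'$ strictly between $Q_0$ and $Q_1$. Taylor's formula and admissibility give
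$$\begin{aligned}
&|R_i-R_i^*|\le\epsilon\ell^2, &&|R_i-\theta_0^\top\xi_i-R_i^*|\le\min(3\epsilon\ell^2,\,C\ell^4\epsilon\eta),\\
&|\omega_i-\omega_i^*|\le C\ell\eta, &&\|\xi_i-\xi_i^*\|\le C\ell^4\eta.
\end{aligned}\tag{10}$$

Write $\bar\xi=(1,\xi^\top)^\top$, and similarly $\bar\xi^*$. The gradient of (7) is $-2\lambda S$, where
$$S(\alpha,\theta)=E_N\{\omega\psi_\tau(R-\alpha-\theta^\top\xi)\bar\xi\}-\lambda^{-1}(0,\theta^\top\hat\Sigma_\xi)^\top.$$
Put $S^*(\alpha)=E_N\{\omega^*\psi_\tau(R^*-\alpha)\bar\xi^*\}$. Since $\psi_\tau'=w_\tau$ is nondecreasing, (10) gives, for every $\alpha$,
$$\|S(\alpha,\theta_0)-S^*(\alpha)\|\le C\ell^4\eta\,E_N\Big[\mathbb I_{\rm active}\big\{|\psi_\tau(R^*-\alpha)|+\epsilon\ell^2w_\tau(R^*-\alpha+3\epsilon\ell^2)\big\}\Big].\tag{11}$$
This bound includes the penalty term, because $\lambda^{-1}\le\eta w_\tau$.

For active $i$, the numbers $R_i^*-\hat\alpha$, $R_i^*-\hat\alpha+3\epsilon\ell^2$ and $R_i-\hat\alpha-\theta_0^\top\xi_i$ are all within $v$ of $\hat r_i$. At $\alpha=\hat\alpha$, the right side of (11) is therefore at most $C\ell^4\eta E_Nq$.

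For $j\le d$, consider the vector with entries $\omega_i^*\psi_\tau(R_i^*-\alpha)\partial_j\hat m(U_i^*)$. It is affine in $\alpha$ between consecutive values of $R_i^*$. It thus stays in a union of $N+1$ subspaces of dimension at most two, which are determined by the $(U_i,Y_i)$. Apply Lemma 2 to orthonormal bases of these subspaces, for all $j$ and all candidates $(h,k,\tau)$. The slope coordinates of $S^*(\hat\alpha)$ then have norm at most $C\ell^3(E_Nq^2/N)^{1/2}$.

Since $S(\hat\alpha,\hat\theta)=0$, the slope coordinates of $S(\hat\alpha,\theta_0)$ equal
$$\{E_N(\omega\check w\,\xi\xi^\top)+\lambda^{-1}\hat\Sigma_\xi\}(\hat\theta-\theta_0),$$
where $\check w_i\ge w_\tau(\hat r_i-v)$ is a difference quotient of $\psi_\tau$. Combining these bounds gives $\|\hat\theta-\theta_0\|\le\epsilon^+$ for all candidates at once.

A valid error bound is therefore passed to the next round with probability $1-O(1/\ell)$. The claim follows from (C4), since there are $\lceil\log n\rceil=o(\ell)$ rounds. $\square$

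## Appendix B

This appendix proves the upper bounds under (C3), together with Lemma 1.

**Lemma 4.** *Assume (C1) and (C3). Let $k=\lceil s\rceil-1$, $h_n\le h\le n^{-c}$ and $\|\tilde A-A_0\|\le\epsilon\le h^s$. With probability tending to one, $\hat m$ is admissible and*
$$\sup_{Q_1}\{|\hat m-m|+h\|\nabla\hat m-\nabla m\|\}\le\ell^Ch^s.$$
*If also $N\asymp n$ and $\epsilon\ell\le h^s$, then $\|\hat m-m\|_{L^{12}(Q_1)}=O_P(h^s)$.*

**Proof.** Let $T_j$ be the Taylor polynomial of $m$ at $hj$, and put $b_0=C(h^s+\epsilon\ell)$. If $\tilde U_i\in D_j$, then $|m(U_i)-T_j(\tilde U_i)|\le b_0$. So $T_j+b_0$ is feasible.

Divide $D_j$ into $M^d$ equal subcubes, for a constant $M$ chosen below. In each subcube take the smallest $Z_i$ with $U_i$ in its concentric half-size cube. Let $z_j$ be the largest of these minima, with $\min\emptyset=\infty$. Since $\epsilon\ell=o(h)$, each selected $\tilde U_i$ stays in its subcube.

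Suppose $z_j<\infty$, and let $P$ be feasible with $\int_{D_j} P\le\int_{D_j}(T_j+b_0)$. The polynomial $F=P-T_j$ has average at most $b_0$, and is at least $-b_0-z_j$ at a point of each subcube. Equivalence of norms on polynomials gives, on $D_j$,
$$F\ge-b_0-z_j-C\|F\|_\infty/M,\qquad \|F\|_\infty\le C\,\mathrm{avg}|F|.$$
Since $|F|=F+2F_-$, a large constant $M$ yields $\|F\|_\infty\le C(b_0+z_j)$. By compactness $\hat P_j$ exists, and $|\hat P_j-m|\le C(b_0+z_j)$ on $D_j$.

By (4) and $nh^{d+s\gamma}\ge1$, there is a constant $z_0>0$ such that
$$P(z_j>xh^s)\le M^d\exp(-cx^\gamma N/n)\qquad\text{for }xh^s\le z_0.$$
Thus $\max_jz_j\le\ell^{2/\gamma}h^s$ with probability tending to one. If $N\asymp n$, we also have $E\min(z_j,z_0)^{12}\le Ch^{12s}$. These facts give both bounds on $\hat m-m$.

Near a point of $D_{j_0}$, write $\hat m-T_{j_0}=\sum_j\chi(\cdot/h-j)(\hat P_j-T_{j_0})$. Each polynomial that contributes is bounded by $\ell^Ch^s$ on its cube. The first and second derivatives of the sum are therefore bounded by $\ell^Ch^{s-1}$ and $\ell^Ch^{s-2}$. Also $\|\nabla T_{j_0}-\nabla m\|\le Ch^{s-1}$ and $\|\nabla^2T_{j_0}\|\le C$. Since $s>1$, the gradient bound and admissibility follow. $\square$

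**Proof of Lemma 1.** (i) At a fixed level, the sample version of (2) is strongly convex with modulus bounded below, with probability tending to one. Its gradient at the population minimizer is $O_P(n^{-1/2})$. Hence $\hat\Lambda-\Lambda=O_P(n^{-1/2})$. Theorem 1 of Soale and Dong and the rank condition give $\mathrm{span}(\Lambda)=\mathcal S_{Y|X}$, and eigenspace perturbation finishes the proof.

(ii) Fit the endpoint $x\mapsto m(B_{A_0}^\top x)$ in $p$ dimensions, using $X$ in place of $\tilde U$, degree one and $h=n^{-1/(2s_0+p)}$. Since $nh^{p+s_0\gamma}\ge1$, the proof of Lemma 4 gives gradient error $\ell^Ch^{s_0-1}$ on the half-size cube. Take the leading $d$-dimensional eigenspace of the integrated outer product of the fitted gradients. $\square$

**Lemma 5.** *Assume (C1)–(C3) and treat the inputs to (7) as fixed. Suppose $\|\tilde A-A_0\|\le\epsilon$, the bound of Lemma 3 holds, $\hat m$ is admissible, and*
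$$\sup_{Q_1}\{|\hat m-m|+\|\nabla\hat m-\nabla m\|\}\to0,\qquad\|\hat m-m\|_{L^{12}(Q_1)}=o(t),$$
$$\epsilon\ell^4\le t,\qquad t+\eta+(Nt^\gamma)^{-1}\le n^{-c}.$$
*Put $\zeta=\omega(U)(t-Z)_+\xi_0$ and $\sigma=t(Nt^\gamma)^{-1/2}$. Then*
$$\hat\theta-\theta_0=t^{-\gamma}H_1^{-1}E_N\zeta+o_P(\sigma)+O_P(\ell^4t\eta).\tag{12}$$
*Moreover $\hat\alpha=-t+o_P(t)$ and $v=o_P(t)$, and the denominator in (8) is at least $ct^\gamma$ with probability tending to one.*

**Proof.** Only observations with $U\in Q'$ matter, and we restrict all expectations to this event. Integrating (4) gives, uniformly as $x\to0$,
$$E\{(x-Z)_+^j\mid U\}=\frac{j!\,g(U)x_+^{\gamma+j}}{(\gamma+1)\cdots(\gamma+j)}\{1+o(1)\},\qquad j=1,2.\tag{13}$$
We apply (4) and (13) to functions $x=x(U)$ that tend to zero uniformly, and for which $x/t$ tends in $L^{12}$ to a positive constant. Given $U$, the variables $Z$ and $V$ are independent, and $V$ has bounded moments of every order. By Hölder's inequality, we may therefore replace $x/t$ by its limit in the expectations below.

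*Intercept.* We have $R^*=F-Z$, where $F=m(U)-\hat m(U^*)$ is uniformly $o(1)$ and is $o(t)$ in $L^{12}$. For fixed $y>0$, (6) and (13) give
$$E\{\omega^*\psi_\tau(R^*+yt)\}=\frac{t^{\gamma+1}E\{\omega(U)g(U)\}}{\gamma+1}\{y^{\gamma+1}-1+o(1)\}.$$
Hence $E\{\omega^*\psi_\tau(R^*-\alpha^*)\}=0$ for some $\alpha^*=-t+o(t)$. Write $r^*=R^*-\alpha^*=x-Z$, where $x/t\to1$ in $L^{12}$.

*Score.* The summands of $S^*(\alpha^*)$ have mean exactly zero. For the intercept this is the choice of $\alpha^*$, and for the slopes it follows from $E(V\mid U,Y)=0$. Their second moments are $O(t^{\gamma+2})$, so $S^*(\alpha^*)=O_P(t^\gamma\sigma)$. Furthermore,
$$E\big[\{\psi_\tau(x-Z)-(t-Z)_+\}^2\mid U\big]\le C(x-t)^2\max(x,t)^\gamma+C(1-\tau)^2,$$
and $\|\omega^*\xi^*-\omega(U)\xi_0\|\le o(1)\|V\|$. Each slope summand thus differs from $\zeta$ by a centered variable with second moment $o(t^{\gamma+2})$. So the slope part of $S^*(\alpha^*)$ is $E_N\zeta+o_P(t^\gamma\sigma)$. By (11) and Markov's inequality,
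$$S(\alpha^*,\theta_0)=S^*(\alpha^*)+O_P(\ell^4\eta t^{\gamma+1}).\tag{14}$$

*Curvature.* Let $\bar H=\mathrm{diag}[E\{\omega(U)g(U)\},H_1]$. For any deterministic $y_n\to0$,
$$E_N\{\omega\,w_\tau(r^*+y_nt)\bar\xi\bar\xi^\top\}=t^\gamma\{\bar H+o_P(1)\}.\tag{15}$$
Indeed, by (10), replacing $\omega,\bar\xi$ with $\omega^*,\bar\xi^*$ costs $O_P(\ell^6\eta t^\gamma)$. The resulting average has mean $t^\gamma\{\bar H+o(1)\}$ by (4), and its entries have variance $O(t^\gamma/N)$.

On the ball of radius $t/\ell^4$ about $(\alpha^*,\theta_0)$, all active residuals are within $Ct/\ell^2$ of $r_i^*$. By (15) and monotonicity of $w_\tau$, uniformly on this ball,
$$S(\alpha^*,\theta_0)-S(\alpha,\theta)=t^\gamma\{\bar H+o_P(1)\}\binom{\alpha-\alpha^*}{\theta-\theta_0}.$$
The penalty is absorbed here because $\lambda^{-1}\ell^4=o(t^\gamma)$. By (14), $S(\alpha^*,\theta_0)=o_P(t^{\gamma+1}/\ell^4)$. With probability tending to one, the convex objective therefore has positive outward derivative on the boundary of the ball, so every minimizer lies inside.

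Solving the last display gives (12) and the claim about $\hat\alpha$. On the same event $v\le3t/\ell$, so (15) also bounds the denominator in (8). $\square$

**Proof of Theorem 2(ii).** Suppose a round starts with a valid bound $\epsilon\in[r_n,n^{-a}]$, and put $\bar\epsilon=\max(\epsilon,\delta_n)$. The grid contains a candidate with
$$k=\lceil s\rceil-1,\qquad \bar\epsilon\le h^s\le2^s\bar\epsilon,\qquad t\asymp\ell^{C_1}h^s,$$
where $C_1$ is a large constant. By Lemmas 3 and 4, it satisfies the hypotheses of Lemma 5 with probability tending to one.

The uniform bound in Lemma 4, together with (9) and Lemma 5, gives $\hat r_i=t-Z_i+o_P(t)$ uniformly over $\tilde U_i\in Q_1$. Consequently, with probability tending to one,
$$q_i\le Ct\,\mathbb I(Z_i\le2t)+C(1-\tau)(Z_i+t).$$
Thus $E_Nq=O_P(t^{\gamma+1})$ and $E_Nq^2=O_P(t^{\gamma+2})$. Substitute these in (8) and use $nt^\gamma\ge h_n^{-d}$. With probability tending to one,
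$$\epsilon^+\le\ell^C\{\bar\epsilon(h_n^{d/2}+b)+\epsilon h^{s-1}\}\le n^{-c}\epsilon+\ell^C(r_n+\delta_nb).$$

In case (a), $\delta_nb\le\delta_n\epsilon+r_n$. In case (b), the inequalities $2s\gamma>d^2$, $\gamma<2$ and $s>1$ imply
$$n^{-1/(d+2)}\le n^{-c}h_n^{d/2},\qquad s>d/2.\tag{16}$$
Since $\epsilon\ge r_n$, we also have $\delta_n\epsilon^{1/2}\le\epsilon h_n^{s/2-d/4}\le n^{-c}\epsilon$.

In both cases, $\epsilon^+\le n^{-c}\epsilon+\ell^Cr_n$. A bounded number of rounds therefore brings the bound below $\ell^Cr_n$, and later rounds cannot increase it. $\square$

**Proof of Corollary 1.** On the event in Theorem 2(i), either $\check A=\hat A_{\rm P}$ or $\sqrt n\|\check A-A_0\|\le1/\ell$. Under (C3), Theorem 2(ii) gives $P(\check A=\hat A)\to1$. $\square$

**Proof of Theorem 3.** By Theorem 2, with probability tending to one the last step starts from a valid bound $\epsilon\le\ell^Cr_n$. Here $t\asymp\kappa_n\delta_n$, so Lemma 4 gives $\|\hat m-m\|_{L^{12}(Q_1)}=O_P(\delta_n)=o_P(t)$. Lemma 5 therefore applies conditionally.

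We have $\epsilon/h_n\le\ell^Ch_n^{s-1+d/2}$. Also $b\le n^{-c}h_n^{d/2}$, directly in case (a) and by (16) in case (b). Hence $\ell^4t\eta=o(\sigma)$. Averaging (12) over the three orders gives
$$\mathrm{Vec}(\bar A-A_0)=t^{-\gamma}H_1^{-1}\frac1n\sum_{i=1}^n\zeta_i+o_P\{(nt^{\gamma-2})^{-1/2}\}.\tag{17}$$
The $\zeta_i$ are i.i.d. and centered. By (4) and (13),
$$\mathrm{Var}(\zeta)=\frac{2t^{\gamma+2}}{(\gamma+1)(\gamma+2)}\{H_2+o(1)\},\qquad E\|\zeta\|^4=O(t^{\gamma+4}).$$
Since $nt^\gamma\to\infty$, Lyapunov's theorem applies. The order of the normalization follows from (5). $\square$

## Appendix C

The lower bound rests on the fact that a random endpoint height restores finite Fisher information. Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $f$ be the Weibull density with survival function $e^{-z^\gamma}$, and let $f_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$.

**Lemma 6.** *Let $1\le\gamma<2$. Take finitely many numbers $a_i\in(0,1]$ and $|b_i|\le\bar b$, and put $W=\sum a_i^\gamma$. Let $P_x$ be the joint law of*
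$$Y_i=a_i(\vartheta+xb_i)-Z_i,$$
*where $\vartheta\sim f_0$ and the $Z_i\sim f$ are independent. Then $\mathsf H^2(P_0,P_1)\le C\bar b^2(1+W^2)$.*

**Proof.** Adjoin $T=\min_iZ_i/a_i$ to the data; this cannot decrease the distance. Let $I$ be the minimizing index. With $M_x(y)=\max_i(y_i/a_i-xb_i)$, we have $\vartheta=M_x(Y)+T$. So $(T,Y)$ has density
$$p_x(u,y)=f_0\{M_x(y)+u\}\prod_if\big[a_i\{M_x(y)+u+xb_i\}-y_i\big],\qquad u>0.$$
The $i$th argument of $f$ is at least $a_iu>0$. Hence $x\mapsto\sqrt{p_x(u,y)}$ is Lipschitz on $[0,1]$. By Cauchy–Schwarz, $\mathsf H^2\le\frac14EG^2$, where
$$G=\partial_x\log p_x=-b_I\frac{f_0'}{f_0}(\vartheta)+\sum_{i\ne I}a_i(b_i-b_I)\frac{f'}{f}(Z_i)$$
has a law that does not depend on $x$. The first term has second moment at most $\pi^2\bar b^2$.

Given $(I,T)$, the variables $Z_i^\gamma-(a_iT)^\gamma$, $i\ne I$, are independent standard exponentials. Put $z=a_iT$. The variable $(f'/f)(Z_i)=(\gamma-1)/Z_i-\gamma Z_i^{\gamma-1}$ has conditional mean $-\gamma z^{\gamma-1}$. Its conditional second moment is at most
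$$C\{(\gamma-1)^2z^{\gamma-2}+1+z^{2\gamma-2}\}.$$
Here we used $\int_0^\infty(z^\gamma+y)^{-2/\gamma}dy=Cz^{\gamma-2}$ and $0\le2\gamma-2\le\gamma$. Adding the squared conditional mean of the sum to its conditional variance gives
$$EG^2\le C\bar b^2\,E\{1+W+W^2T^{2\gamma-2}+(\gamma-1)^2WT^{\gamma-2}\}.$$

The variable $WT^\gamma$ is standard exponential. So $E(W^2T^{2\gamma-2})=\Gamma(3-2/\gamma)W^{2/\gamma}$. For $\gamma>1$, $E(WT^{\gamma-2})=\Gamma(2-2/\gamma)W^{2/\gamma}$, and for $\gamma=1$ this term is absent. Finally, $W^{2/\gamma}\le1+W^2$. $\square$

**Proof of Theorem 4.** For the upper bound, use Lemma 1(ii) and take $\kappa_n=\min(M_n,\log n)$. Expansion (17) is uniform over $\mathcal P$, and it gives error $O_P(\kappa_n^{1-\gamma/2}r_n)=o_P(M_nr_n)$.

For the lower bound, let $X$ be uniform on a large ball about the origin, and let $Z\sim f$ be independent of $X$. Choose a smooth $\chi_0:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and zero outside $(-2,2)^d$. With $h=h_n$, consider
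$$Y=m_\vartheta(B_A^\top X)-Z,\qquad m_\vartheta(u)=\|u\|^2+\delta_n\sum_j\vartheta_j\chi_0(u/h-j).$$
The sum is over the $O(h^{-d})$ cells $h\{j+[-1/2,1/2)^d\}$ that meet the support of $X_{(1)}$. Give the $\vartheta_j$ independent priors $f_0$. We compare $A=0$ with $A=A_1$, where $\|A_1\|=c_1r_n$.

These functions have bounded Hölder-$s$ norm on bounded sets, and $\nabla m_\vartheta(u)=2u+o(1)$. Sphericity gives the linearity condition for every $A$. All these laws therefore belong to $\mathcal P$ when $C_0$ is large.

Put $u_i=X_{i(1)}$ and $u_i'=B_{A_1}^\top X_i$, so that $\|u_i'-u_i\|\le Cc_1r_n\le h/2$. Color each cell by $j$ modulo $4$, using $4^d$ colors. Bumps of one color do not overlap. Give observation $i$ the color of the cell containing $u_i$. Let $\Pi_l$ be the prior mixture in which observations of the first $l$ colors use the index $u_i'$ and the others use $u_i$. Then $\Pi_0$ and $\Pi_{4^d}$ are the mixtures for $A=0$ and $A=A_1$.

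To compare $\Pi_{l-1}$ with $\Pi_l$, condition on the $X_i$ and reveal all $\vartheta_j$ whose color is not $l$. There are two kinds of observations.

- An observation of color $l$ in cell $j$ has both $u_i$ and $u_i'$ on the plateau of bump $j$. Its coefficient on $\vartheta_j$ is $\delta_n$ in both mixtures. Its location changes by at most $Cc_1r_n$, and this change does not involve the unrevealed coefficients.
- Any other observation has the same index in both mixtures. It depends on at most one unrevealed $\vartheta_j$, with a coefficient in $[0,\delta_n]$.

After subtracting known locations, the conditional laws are thus products over $j$ of the laws in Lemma 6, apart from a common factor. We may take $\bar b=Cc_1r_n/\delta_n=Cc_1h^{d/2}$. Also $W_j\le N_j\delta_n^\gamma$, where $N_j$ counts the $u_i$ within sup-distance $3h$ of $hj$. This count is binomial with mean at most $Cnh^d=C\delta_n^{-\gamma}$, so $EW_j^2\le C$. Squared Hellinger distance is subadditive over products, and hence
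$$\mathsf H^2(\Pi_{l-1},\Pi_l)\le Cc_1^2h^d\sum_jE(1+W_j^2)\le Cc_1^2.$$

For small $c_1$, the triangle inequality shows that $\Pi_0$ and $\Pi_{4^d}$ are within $1/2$ in total variation. By Le Cam's two-point argument, every estimator has error at least $c_1r_n/2$ with probability at least $1/4$ under one of the two mixtures. The same bound then holds for the supremum over $\mathcal P$. $\square$
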